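# The price of uniformly valid causal inference with a sparse nonparametric outcome model

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for instruments inflates the variance of an estimated average causal effect, while removing them in a data-driven selection step can destroy uniform validity. We determine how much of this inflation is unavoidable when the outcome regression depends on at most $s$ unknown covariates, which may interact arbitrarily. For independent covariates and a smooth propensity score in which covariate $j$ has strength $\gamma_j$, the answer is a rule about interactions. The interaction of a set $J$ of covariates must be balanced when $\prod_{j\in J}\min(1,s\gamma_j^2)$ is well above $1/s$, and can be ignored when it is well below. The lower bound applies to uniformly valid estimators, to uniformly valid confidence intervals, and to estimators that are only uniformly asymptotically unbiased. Outside critical windows it is attained by a uniformly valid estimator that uses no propensity score model. With $d$ equally strong instruments, the efficiency bound is a staircase with infinitely many steps, running from the oracle variance to the variance of augmented inverse probability weighting. Step $q\ge2$ occurs at $d\asymp s(s\log s)^{1/q}$. The first step is located up to a factor $\log s$.

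## 1 Introduction

Large observational databases contain covariates that predict treatment but have no bearing on the outcome. We call them instruments. An analyst who knew which covariates were instruments would leave them out, since this lowers the semiparametric efficiency bound (Hahn, 2004; de Luna et al., 2011; Rotnitzky and Smucler, 2020). Using the data to remove them typically gives a superefficient estimator whose normal approximation does not hold uniformly (Leeb and Pötscher, 2005).

We call an estimator $\hat\tau$ of $\tau(P)$ *uniformly valid* over a class $\mathcal P_n$ if there are constants $\omega_n(P)>0$ such that
$$
\sup_{P\in\mathcal P_n}\sup_{x}\Big|P\big\{\sqrt n(\hat\tau-\tau(P))\le x\,\omega_n(P)\big\}-\Phi(x)\Big|\to0. \tag{1.1}
$$
We call it *uniformly asymptotically unbiased* if $\sup_{P\in\mathcal P_n}\sqrt n\,|E_P\hat\tau-\tau(P)|\to0$.

The standard uniformly valid procedures keep the instruments in the propensity score and accept the resulting variance (van der Laan and Rubin, 2006; Farrell, 2015; Chernozhukov et al., 2018). Moosavi, Häggström and de Luna (2023) set out this dilemma. As a compromise they studied an outcome regression version of the double selection of Belloni et al. (2014). They proved that it is uniformly asymptotically unbiased under sparse linear models, and found an intermediate variance in simulations. Their discussion raises two questions. How much of the inflation is due to uniformity itself, and how much to the particular estimators in use? Can variance be saved by requiring only uniform unbiasedness?

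We answer both questions in the model that motivates covariate selection: the outcome regression depends on at most $s$ unknown covariates, with no restriction on how they interact. The efficiency bound is in general neither the oracle bound nor the usual semiparametric bound. It is obtained by projecting the inverse propensity score onto an explicit family of interactions, determined by $s$ and by the strengths of the instruments. The same instrument can have to be paid for in low-order interactions and be free in higher-order ones. Requiring only uniform unbiasedness does not lower the bound.

Section 2 reviews related work. Section 3 gives the lower bound and an estimator that attains it. Section 4 works out the case of equally strong instruments, and Section 5 discusses the scope of the results. The proofs are collected in an appendix.

## 2 Uniformity and instruments: a review

### 2.1 The classical bounds

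We observe $n$ independent copies $(\boldsymbol x_i,t_i,y_i)$ of $(\boldsymbol X,T,Y)$, where $\boldsymbol X=(X_1,\dots,X_p)$, $T$ is binary and $Y=TY(1)+(1-T)Y(0)$. The law and the dimension may change with $n$. Write
$$
e(\boldsymbol X)=P(T=1\mid\boldsymbol X),\qquad m(\boldsymbol X)=E(Y\mid\boldsymbol X,T=1),\qquad \epsilon=Y-m(\boldsymbol X).
$$
For functions of $\boldsymbol X$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$, and $\|\cdot\|_\infty$ is the essential supremum.

**Assumption 1** (Unconfoundedness). $(Y(1),Y(0))$ is independent of $T$ given $\boldsymbol X$.

**Assumption 2** (Overlap). $p_{\min}\le e(\boldsymbol X)\le1-p_{\min}$ for a fixed $p_{\min}>0$.

We study $\tau_1=EY(1)=Em(\boldsymbol X)$. The average causal effect is treated at the end of Section 3.

Suppose that $\epsilon$ has constant conditional variance $\sigma^2$ among the treated. The bound of Hahn (1998) is then $\operatorname{Var}(m)+\sigma^2E(1/e)$, and it is attained by augmented inverse probability weighting (AIPW). An oracle who knows that only $\boldsymbol X_S$ matters for the outcome can replace $e$ by $P(T=1\mid\boldsymbol X_S)$. The difference between the two variances is the inflation caused by instruments.

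### 2.2 Linear outcome models

The closest results concern sparse linear regression. Janková and van de Geer (2018) derive Cramér–Rao bounds from sparse directions. Van de Geer (2019) shows that a debiased lasso can have less than the usual variance when the least favourable direction is not sparse, and proves efficiency for some such designs.

For linear functionals of an $s$-sparse vector, minimax rates change when the number of loadings passes $s^2$ (Collier et al., 2017; Xie and Huang, 2025, 2026). This scale reappears as the first step of our staircase. The other steps have no counterpart in a model without interactions.

Balancing weights and their optimality over convex outcome classes are studied by Athey et al. (2018), Hirshberg and Wager (2021) and Armstrong and Kolesár (2021). Our class is a union of linear spaces, and its nonconvexity is the source of the gains below.

### 2.3 Related techniques

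Several of our tools have precedents. Combining estimators built for pairs of submodels goes back to Cai and Low (2004), and a min–max rule of the kind we use appears in Juditsky and Nemirovski (2020). Inference from independent batches follows Ibragimov and Müller (2010).

The lower bound uses the second moment method, with unequal inclusion probabilities as in Chhor et al. (2024) and Xie and Huang (2025). For pairwise interactions of equally strong instruments, the calculation is related to the competition between sum and scan tests in submatrix detection (Butucea and Ingster, 2013). Our smoothness condition resembles the weights used in high-dimensional integration by Kuo et al. (2012).

## 3 Cost of uniformity and a min–max balancing estimator

### 3.1 The model

For each $j$, let $\mathcal F_j$ be a given finite-dimensional space of functions of $x_j$ that contains the constants. For a categorical covariate it may contain all functions, and for a continuous one it may be a spline space. For $J\subset\{1,\dots,p\}$, let $\mathcal F_J$ be the span of the products $\prod_{j\in J}\phi_j(x_j)$ with $\phi_j\in\mathcal F_j$.

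Fix a maximal order of interaction $D\in\{1,2,\dots,\infty\}$. A nonempty family $\mathcal J$ of sets is *hereditary* if it is closed under taking subsets. For such a family, put
$$
H(\mathcal J)=\sum_{J\in\mathcal J,\ |J|\le D}\mathcal F_J .
$$
Write $H_S$ when $\mathcal J$ consists of all subsets of $S$. In the leading case the covariates are categorical and $D=\infty$, so that $H_S$ consists of *all* functions of $\boldsymbol X_S$.

**Assumption 3** (Sparse outcome regression). For a fixed constant $C_0$ and given $s=s_n$ and $\kappa=\kappa_n$:

- (a) $m\in H_{S_0}$ for some $S_0$ with $|S_0|\le s$, and $Em^4\le C_0$;
- (b) $E\{\exp(\epsilon^2/C_0^2)\mid\boldsymbol X,T=1\}\le2$ and $E(\epsilon^2\mid\boldsymbol X,T=1)\ge1/C_0$;
- (c) $\|f\|_\infty\le\kappa\|f\|$ whenever $f\in H_S$ and $|S|\le2s$.

Let $\mathcal P_n$ be the class of laws satisfying Assumptions 1–3. It allows dependent covariates and restricts the propensity score only through overlap. Throughout,
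$$
s\to\infty,\qquad \rho:=\kappa^2s\log(p\vee n)/\sqrt n\to0. \tag{3.1}
$$

In the leading case, (c) says that each cell of positive probability formed by $2s$ covariates has probability at least $\kappa^{-2}$. If $\kappa$ grows exponentially in $s$, then (3.1) allows $s$ to be a small multiple of $\log n$, with $p$ much larger than $n$. For finite $D$ and covariates as in Assumption 4(b) below, one may take $\kappa^2=O(s^D)$, so $s$ may be a power of $n$.

We require validity over all of $\mathcal P_n$, and evaluate efficiency along sequences $P_n$ with more structure. For $J\ne\emptyset$ define the mixed difference
$$
\Delta_Jf(\boldsymbol x,\boldsymbol x')=\sum_{I\subset J}(-1)^{|I|}f(\boldsymbol x'_I,\boldsymbol x_{-I}).
$$

**Assumption 4** (Laws at which efficiency is evaluated).

- (a) $P_n$ satisfies Assumptions 1–3 with $(s/2,C_0/2,\kappa/2)$ in place of $(s,C_0,\kappa)$, and $E(\epsilon^2\mid\boldsymbol X,T=1)=\sigma^2$ is constant.
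- (b) The covariates are independent, and $\|\phi\|_\infty\le C_0\|\phi\|$ for all $j$ and all $\phi\in\mathcal F_j$.
- (c) There are strengths $\gamma_j=\gamma_{j,n}\ge0$ with $\sum_j\gamma_j^2\le1/4$, and constants $C_1,C_2,\dots$ free of $n$, such that
$$|\Delta_Je|\le C_{|J|}\gamma_J\quad\text{for all }J\neq\emptyset,\qquad \gamma_J:=\prod_{j\in J}\gamma_j .$$

The value $1/4$ is only a normalisation. Condition (c) holds for $e(\boldsymbol x)=G\{\sum_jg_j(x_j)\}$ if the $g_j$ take values in a space of fixed dimension, $\sum_j\sup|g_j|^2$ is bounded, and $G$ has bounded derivatives of every order. One takes $\gamma_j$ proportional to $\sup|g_j|$. Any mixture of strong and weak instruments is allowed, and the propensity score need not be sparse.

### 3.2 The lower bound

For a hereditary family $\mathcal J$, define
$$
V(\mathcal J)=\max_{f\in H(\mathcal J)}E(2f-ef^2),\qquad B(\mathcal J)=\operatorname{Var}(m)+\sigma^2V(\mathcal J).
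$$
The maximiser $a_{\mathcal J}$ is the least squares approximation of $1/e$ in $H(\mathcal J)$ among the treated. It satisfies
$$
V(\mathcal J)=Ea_{\mathcal J}=E(ea_{\mathcal J}^2),\qquad 1/P(T=1)\le V(\mathcal J)\le E(1/e).
$$
Equivalently, $V(\mathcal J)$ is the smallest value of $E(Tw^2)$ among weights $w(\boldsymbol X)$ with $E(Twf)=Ef$ for all $f\in H(\mathcal J)$. It is the cost of balancing the interactions in $\mathcal J$.

Put $\pi_j=\min(1,s\gamma_j^2)$ and $\pi_J=\prod_{j\in J}\pi_j$. Let $K=K_n\le s$ tend to infinity, arbitrarily slowly, and define the hereditary families
$$
\mathcal J^-=\Big\{J:\ \pi_J\ge\frac K{s\log s},\ \ \pi_j\ge\frac Ks\text{ for all }j\in J\Big\},\qquad
\mathcal J^+=\Big\{J:\ \pi_J\ge\frac1{Ks\log s}\Big\}.
$$

**Theorem 1.** *Suppose that (3.1) holds and that $P_n$ satisfies Assumption 4.*

*(i) If $\hat\tau_1$ is uniformly asymptotically unbiased over $\mathcal P_n$, then $n\operatorname{Var}_{P_n}(\hat\tau_1)\ge B(\mathcal J^-)-o(1)$.*

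*(ii) If $\hat\tau_1$ is uniformly valid over $\mathcal P_n$, then $\omega_n^2(P_n)\ge B(\mathcal J^-)-o(1)$.*

*(iii) Let a confidence interval for $\tau_1$ have coverage at least $1-\alpha-o(1)$, uniformly over $\mathcal P_n$. Suppose that, for constants $\ell_n$, its length is at most $2\ell_n/\sqrt n$ with $P_n$-probability tending to one. Then*
$$\ell_n\ge\Phi^{-1}(1-\alpha/2)\,B(\mathcal J^-)^{1/2}-o(1).$$

The direction $a_{\mathcal J^-}$ may depend on far more than $s$ covariates. It then lies outside the model, and the usual submodel argument does not apply.

We instead draw a random set $S$ that contains $j$ with probability about $\pi_j$. We keep the interactions $J\subset S$ of the direction and divide each by its inclusion probability. Every function obtained in this way lies in the model, and their average is the desired direction. The main work is to show that the data cannot distinguish this mixture from its average.

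### 3.3 An estimator that attains the bound

Split the sample into $M$ batches of size $N=\lfloor n/M\rfloor$, and let $E_N$ denote an average within one batch. Weights $w^S\in\mathbb R^N$ *balance* $S$ if
$$
E_N[t_iw_i^Sf(\boldsymbol x_i)]=E_N[f(\boldsymbol x_i)]\qquad\text{for all }f\in H_S .
$$
Such weights give an unbiased estimate whenever $S\supset S_0$. We choose them jointly for all $S$, so that the resulting estimates have nearly the same noise. In each batch, carry out two steps.

*Step 1.* Minimise $E_N[t_iw_i^2]$ over $w$ and $(w^S)_{|S|\le2s}$, subject to each $w^S$ balancing $S$ and to
$$
E_\xi\max_{|S|\le2s}\Big|\sqrt N\,E_N[t_i(w_i^S-w_i)\xi_i]\Big|\le\frac1M,\qquad E_N[t_iw_i^2]\le\frac2{p_{\min}} . \tag{3.2}
$$
Here $E_\xi$ averages over independent standard normal variables $\xi_i$. This is a convex program that does not use the outcomes. Take its solution $(\hat w,(\hat w^S))$ of smallest Euclidean norm.

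*Step 2.* Compute
$$
\tilde\tau=\min_{|S|\le s}\ \max_{|S'|\le s}\ E_N\big[t_i\hat w_i^{S\cup S'}y_i\big]. \tag{3.3}
$$

If the program is infeasible, set $\tilde\tau=0$ and $\hat w=0$. Let $\hat\tau_1$ be the mean of the $M$ batch estimates, and let $\hat\omega^2$ be $N$ times their sample variance. The procedure uses neither the strengths $\gamma_j$ nor a fitted propensity score.

**Theorem 2.** *Suppose that (3.1) holds, and let $M\to\infty$ with $M^2=o(K)$ and $M^4\rho\to0$.*

*(i) The estimator $\hat\tau_1$ is uniformly valid over $\mathcal P_n$, and $\hat\omega/\omega_n(P)\to1$ in probability, uniformly over $\mathcal P_n$. Hence the coverage of $\hat\tau_1\pm\Phi^{-1}(1-\alpha/2)\hat\omega/\sqrt n$ tends uniformly to $1-\alpha$.*

*(ii) If $P_n$ satisfies Assumption 4, then $\omega_n^2(P_n)\le B(\mathcal J^+)+o(1)$.*

**Corollary 1.** *Under the conditions of Theorem 2(ii), suppose that $\sum_{J\in\mathcal J^+\setminus\mathcal J^-}\gamma_J^2\to0$. Then $B(\mathcal J^+)-B(\mathcal J^-)\to0$. Thus $B(\mathcal J^-)$ is the efficiency bound for uniformly valid inference, and $\hat\tau_1$ attains it.*

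For $K\le\log s$, every $J\in\mathcal J^+\setminus\mathcal J^-$ has $\pi_J=s^{-1+o(1)}$. The condition of Corollary 1 therefore excludes only designs that put non-negligible weight on interactions at the critical scale.

The results extend to $\tau=E\{Y(1)-Y(0)\}$ when the assumptions are imposed on both arms. With regressions $m_t$ and error variances $\sigma_t^2$, the bound becomes
$$
\operatorname{Var}(m_1-m_0)+\sigma_1^2V_e(\mathcal J)+\sigma_0^2V_{1-e}(\mathcal J),
$$
where the subscript gives the propensity used in $V$. See Appendix A.6.

## 4 Illustration: a staircase of efficiency bounds

### 4.1 Design

Let the covariates be independent and uniform on $\{-1,1\}$, and let $\mathcal F_j$ contain all functions of $x_j$. Let
$$
e(\boldsymbol x)=G\Big(d^{-1/2}\sum_{j\le d}x_j\Big),\qquad d=d_n\to\infty .
$$
The link $G$ is fixed and nonconstant, takes values in $[p_{\min},1-p_{\min}]$, and has bounded derivatives of every order. Assumption 4(c) holds with $\gamma_j^2=1/(4d)$ for $j\le d$ and $\gamma_j=0$ otherwise.

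For a standard normal $Z$, define
$$
v_q=\max_{\deg R\le q}E\{2R(Z)-G(Z)R(Z)^2\},\qquad v_\infty=E\{1/G(Z)\},
$$
where the maximum is over polynomials $R$. Put $d_q=s(s\log s)^{1/q}$, and write $a\ll b$ for $a/b\to0$.

### 4.2 Results

**Corollary 2.** *In this design, suppose that (3.1) and Assumption 4(a) hold. Define $q$ by*
$$
\begin{array}{ll}
q=0&\text{if } d\gg d_1=s^2\log s,\\
q=1&\text{if } d_2\ll d\ll s^2,\\
q\in\{2,3,\dots\}&\text{if } d_{q+1}\ll d\ll d_q,\\
q=\infty&\text{if } d\le s^{1+o(1)}.
\end{array}
$$
*If $K\to\infty$ slowly enough, both $B(\mathcal J^-)$ and $B(\mathcal J^+)$ equal*
$$\operatorname{Var}(m)+\sigma^2v_{\min(q,D)}+o(1).$$
*Moreover, $v_q\uparrow v_\infty$, and $v_q<v_\infty$ for every finite $q$. For $D=\infty$ the staircase therefore has infinitely many steps of positive height.*

For $d\asymp s^\beta$, the choice $K=\log s$ works for every $\beta>0$ outside $\{2,3/2,4/3,\dots\}$. A single estimator is then efficient on all steps.

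Table 1 gives some values. They follow from the fact that $v_q$ is the top left entry of the inverse of $(E[G(Z)\mathrm{He}_j(Z)\mathrm{He}_k(Z)])_{0\le j,k\le q}$, where the $\mathrm{He}_j$ are the orthonormal Hermite polynomials.

**Table 1.** Values of $v_q$ for $d\asymp s^\beta$, $D=\infty$ and $G(z)=0.05+0.9\operatorname{expit}(bz)$, in the limit $b\to\infty$.

| $\beta$ | $>2$ | $(3/2,2)$ | $(4/3,3/2)$ | $(5/4,4/3)$ | $(6/5,5/4)$ | $\le1$ |
|---|---|---|---|---|---|---|
| $q$ | 0 | 1 | 2 | 3 | 4 | $\infty$ |
| $v_q$ | 2.00 | 4.13 | 6.55 | 6.56 | 7.38 | 10.53 |

Suppose that the first $d$ covariates are instruments. The three kinds of estimator compared by Moosavi et al. (2023) then correspond to three levels of the staircase.

The level $v_0$ is the oracle variance, which superefficient estimators reach pointwise. It can be reached with uniform validity when $d\gg s^2\log s$.

The level $v_1$ belongs to least squares outcome regression with the instruments entered as main effects. This is what double selection produces when it selects them. It is the efficiency bound of the nonparametric model when $s^{3/2}\sqrt{\log s}\ll d\ll s^2$. If $d\ll d_2$, $D\ge2$ and $v_2>v_1$, no estimator with this variance is uniformly asymptotically unbiased.

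The level $v_\infty$ belongs to AIPW. For $D=\infty$ it is unavoidable when $d\le s^{1+o(1)}$, and it can be strictly improved when $d\ge s^{1+\delta}$ for a fixed $\delta>0$.

## 5 Discussion

The price of uniformity depends on how the association with treatment is spread over the instruments, relative to the sparsity allowed for the outcome. In Section 4 the limiting distribution of the propensity score is the same for all $d\to\infty$. The efficiency bound nevertheless ranges from the oracle variance to the AIPW variance. Intermediate variances are thus compatible with full uniform validity, and outside the critical windows nothing is gained by settling for uniform unbiasedness.

The results have several limitations.

- The estimator is valid under dependence and heteroskedasticity, but its efficiency is proved only under Assumption 4.
- We have not found the bound inside the critical windows. In Section 4 these are $d\asymp d_q$ for $q\ge2$, and the wider range $s^2\lesssim d\lesssim s^2\log s$.
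- The estimator needs an upper bound $s$ and ranges over all sets of $2s$ covariates. It shows what is statistically attainable and is not a practical algorithm.
- Sparsity is exact. A class that allows arbitrary approximation errors of order $\sqrt{s/n}$ contains every bounded local perturbation of $m$, and Hahn's bound then applies.

## Appendix

Below, $C$ denotes constants free of $n$.

### A.1 Approximation of the least favourable direction

Appendices A.1–A.3 work under Assumption 4. Let $f=\sum_Jf_J$ be the Hoeffding decomposition (van der Vaart, 1998, Section 11.4). Its components are orthogonal, and $\|f_J\|_\infty\le2^{|J|}\|f\|_\infty$. With $\boldsymbol X'$ an independent copy of $\boldsymbol X$,
$$
f_J=E(\Delta_Jf\mid\boldsymbol X_J),\qquad \sum_J|J|\,\|f_J\|^2=\tfrac12\sum_jE(\Delta_{\{j\}}f)^2. \tag{A.1}
$$
If $\gamma_j>0$, then $\gamma_j^2/\pi_j=\max(\gamma_j^2,1/s)$. Therefore
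$$
\sum_J\gamma_J^2\le\exp(1/4),\qquad \sum_{J\subset S,\ \gamma_J>0}\gamma_J^2/\pi_J\le\exp(9/4)\quad\text{for }|S|\le2s. \tag{A.2}
$$

Call a sequence $f=f_n$ *tame* if there are constants $Q$ and $C$ such that $f_J=0$ for $|J|>Q$ and $\|f_J\|_\infty\le C\gamma_J$ for all $J$. We call $Q$ its degree.

**Lemma 1.** *Tame sequences have bounded moments of every order. For every sequence of hereditary families $\mathcal J$ and every $\eta>0$, there are tame $h\in H(\mathcal J)$ and tame $r\perp H(\mathcal J)$ such that*
$$\|h-a_{\mathcal J}\|\le\eta,\qquad \|r-(1-ea_{\mathcal J})\|\le\eta .$$

*Proof.* We first show that a product of tame sequences $f$ and $g$ is tame. The component $(f_Ag_B)_J$ vanishes unless $A\triangle B\subset J\subset A\cup B$. In that case $I=(A\cup B)\setminus J$ lies in $A\cap B$, so $\gamma_A\gamma_B\le\gamma_J\gamma_I^2$. For given $J$ and $I$ there are at most $3^{|J|}$ pairs $(A,B)$. Hence
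$$\|(fg)_J\|_\infty\le C\,6^{|J|}\gamma_J\sum_I\gamma_I^2 .$$
Since $fg$ has bounded degree, it is tame. Tame sequences are bounded in $L^2$ by (A.2), so all their moments are bounded.

Let $\Pi$ be the orthogonal projection onto $H(\mathcal J)$. It removes $f_J$ unless $J\in\mathcal J$ and $|J|\le D$. On each remaining component it acts by projecting onto $\mathcal F_j$ in every coordinate $j\in J$. By Assumption 4(b), this multiplies the supremum norm by at most $C_0^{|J|}$. So $\Pi$ preserves tameness.

Call a sequence *approximable* if, for every $\eta>0$, it is within $L^2$ distance $\eta$ of a tame sequence for all $n$. The contraction $\Pi$ preserves approximability.

Multiplication by $e$ is also a contraction. To show that it preserves approximability, it therefore suffices to consider a tame $f$ of degree $Q$. For fixed $R$, the components of $ef$ of order at most $R$ involve only the $e_A$ with $|A|\le R+Q$. These $e_A$ sum to a tame sequence, by (A.1) and Assumption 4(c). The part of $ef$ of order at most $R$ is thus tame. Moreover,
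$$|\Delta_{\{j\}}(ef)|\le C_1\gamma_j|f|+|\Delta_{\{j\}}f| .$$
By (A.1), $\sum_J|J|\,\|(ef)_J\|^2$ is bounded. The remaining part of $ef$ therefore has squared norm at most $C/R$.

The maximiser solves $\Pi(ea_{\mathcal J})=1$, so
$$
a_{\mathcal J}=\sum_{k\ge0}\{\Pi(1-e)\}^k1 .
$$
The $k$th term is approximable and has norm at most $(1-p_{\min})^k$. Thus $a_{\mathcal J}$ and $1-ea_{\mathcal J}$ are approximable. Apply $\Pi$ to an approximant of the first and $\mathrm{Id}-\Pi$ to an approximant of the second. ∎

### A.2 Imitating a dense direction by sparse functions

**Lemma 2.** *Let $h\in H(\mathcal J^-)$ be tame. For large $n$ there are a distribution $\nu$ on sets $S$ of size at most $s/2$, and functions $f_S\in H_S$, such that*
$$
E_\nu f_S=h,\qquad Ef_S(\boldsymbol X)=Eh(\boldsymbol X),\qquad \|f_S\|^2\le Cs\log s .
$$
*For independent $S,S'\sim\nu$ and every fixed $\lambda>0$,*
$$
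E\exp(\lambda\langle f_S,f_{S'}\rangle)\le\exp(\lambda\|h\|^2)+o(1). \tag{A.3}
$$

*Proof.* **Construction.** Let $h$ have degree $Q$. Include each $j$ in $S$ independently with probability $\pi_j$, and let $\nu$ be the law of $S$ given $|S|\le s/2$. Since $\sum_j\pi_j\le s/4$, Chebyshev's inequality shows that this event has probability tending to one. The same holds conditionally on $J\subset S$, uniformly over $J\in\mathcal J^-$ with $|J|\le Q$. Hence $\nu(J\subset S)=\pi_J\{1+o(1)\}$ uniformly over these $J$.

Summing over these $J$ only, put
$$
f_S=\sum_{J\subset S}h_J/\nu(J\subset S).
$$
The first two properties are immediate. The third follows from (A.2) and $1/\pi_J\le s\log s$.

Let $U$ contain each $j$ independently with probability $\pi_j^2$, and put
$$Z=\sum_{J\subset U}\|h_J\|^2/\pi_J^2 .$$
Then $EZ=\|h\|^2$, and the left side of (A.3) is at most
$$
\{1+o(1)\}\,E\big[\exp\{(\lambda+o(1))Z\};\ |U|\le s\big].
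$$
By uniform integrability, it suffices to prove that $\operatorname{Var}Z\to0$ and that $E[\exp(\lambda Z);|U|\le s]$ is bounded for every fixed $\lambda$.

**Variance.** Indices with $\pi_j=1$ always belong to $U$. All other indices that occur in $h$ lie in $W=\{j:K/s\le\pi_j<1\}$, and $|W|\le s^2/K$. Grouping the sets $J$ by $I=J\cap W$ gives
$$
Z=\sum_{I\subset U\cap W}z_I/\pi_I^2,\qquad 0\le z_I\le C\gamma_I^2=C\pi_Is^{-|I|}.
$$
Here $z_I=0$ unless $|I|\le Q$ and $\pi_I\ge K/(s\log s)$. Call such sets $I$ admissible.

Terms with disjoint index sets are independent. Summing over $A=I\cap I'$ and using (A.2),
$$
\operatorname{Var}Z\le\sum_{I\cap I'\ne\emptyset}\frac{z_Iz_{I'}}{\pi_{I\cap I'}^2}
\le C\sum_{\emptyset\ne A\subset W}s^{-2|A|}
\le C\{\exp(1/K)-1\}\to0 .
$$

**Exponential moments.** Put $b_j=1/(s\pi_j)$ and $b_I=\prod_{j\in I}b_j$, so that $z_I/\pi_I^2\le Cb_I$. Let $\theta=1/(4Q+4)$. Say that $j\in W$ has level $k\in\{0,\dots,4Q+3\}$ if
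$$s^{k\theta}\le s\pi_j<s^{(k+1)\theta}.$$
The level of a nonempty set is the smallest level of its elements. Let $Z_k$ be the sum of $b_I$ over admissible $I\subset U\cap W$ of level $k$. Then $Z\le C(1+\sum_kZ_k)$. By Hölder's inequality, it suffices to treat each $Z_k$ separately, for all $\lambda$.

Let $L_k$ be the sum of $b_j$ over $j\in U\cap W$ of level at least $k$. Its summands are independent and at most $s^{-k\theta}$, and $EL_k\le1$. Hence
$$
E\exp(\lambda s^{k\theta}L_k)\le\exp\{(\exp\lambda-1)s^{k\theta}\},\qquad
P(L_k>x)\le\exp(-xs^{k\theta}/2)\quad\text{for }x\ge4. \tag{A.4}
$$

Let $R_k$ count the elements of $U\cap W$ of level $k$, so that $ER_k\le s^{(k+1)\theta}$. An admissible $I$ satisfies $b_I\le s^{1-|I|}(\log s)/K$. On the event $\{|U|\le s\}$ we therefore have
$$Z_k\le R_k(1+1/s)^s(\log s)/K\le3R_k(\log s)/K .$$
It follows that
$$
E[\exp(2\lambda Z_k);|U|\le s]\le\exp(s^{6\lambda/K}ER_k)\le\exp\{s^{(k+1)\theta+o(1)}\}.
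$$
By the Cauchy–Schwarz inequality, an event of probability at most $\exp\{-s^{(k+2)\theta}/2\}$ contributes $o(1)$ to $E[\exp(\lambda Z_k);|U|\le s]$. Call such an event negligible.

Suppose first that $k>2Q$. We have $Z_k\le(1+L_k)^Q$, which is bounded on $\{L_k\le4\}$. By (A.4), the event $\{L_k>s^{2\theta}\}$ is negligible. The event $\{4<L_k\le s^{2\theta}\}$ contributes at most
$$\exp(\lambda2^Qs^{2Q\theta}-2s^{k\theta})\to0 .$$

Suppose next that $k\le2Q$, so that $(k+2)\theta\le1/2$. Let $I$ be admissible and contain an element $j$ of level $k$. For large $n$, every other $i\in I$ satisfies
$$
s\pi_i\ge s\pi_I/\pi_j\ge s^{1-(k+1)\theta}/\log s\ge s^{(k+2)\theta}.
$$
Thus $Z_k\le L_0(1+L_{k+2})^Q$. The event $\{L_{k+2}>4\}$ is negligible. Outside it $Z_k\le5^QL_0$, and $L_0$ has bounded exponential moments by (A.4). ∎

### A.3 Proof of Theorem 1

Fix a small $\eta>0$. By Lemma 1, choose a tame $h_0\in H(\mathcal J^-)$ within $\eta$ of $a_{\mathcal J^-}$. Put
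$$
A_n=\operatorname{Var}(m)+\sigma^2Eh_0,\qquad I_n=\operatorname{Var}(m)+\sigma^2E(eh_0^2).
$$
Both equal $B(\mathcal J^-)+O(\eta)$, and $B(\mathcal J^-)$ is bounded away from zero and infinity. Hence $A_n^2/I_n=B(\mathcal J^-)+O(\eta)$. Since $\eta$ is arbitrary, it suffices to prove the claims with $A^2/I$ in place of $B(\mathcal J^-)$, along any subsequence on which $A_n\to A$ and $I_n\to I$.

**Perturbed laws.** Let $\mu=m-\tau_1$ and $\tilde\epsilon=\epsilon1\{|\epsilon|\le\log n\}$, and define
$$
\psi=\frac{\tilde\epsilon-E(\tilde\epsilon\mid\boldsymbol X,T=1)}{E(\tilde\epsilon\epsilon\mid\boldsymbol X,T=1)} .
$$
Then $|\psi|\le C\log n$. Conditionally on $\boldsymbol X$ and $T=1$, we have $E\psi=0$, $E\psi\epsilon=1$ and $E\psi^2=\sigma^{-2}+o(1)$, uniformly in $\boldsymbol X$.

Fix $u\in\mathbb R$ and apply Lemma 2 to $h=u\sigma^2h_0$. For $f=f_S$ or $f=h$, define $P_f$ by
$$
\frac{dP_f}{dP_n}=\Big(1+\frac{u\mu(\boldsymbol X)}{\sqrt n}\Big)\Big(1+\frac{Tf(\boldsymbol X)\psi}{\sqrt n}\Big).
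$$
Assumption 3(c) gives $\|\mu\|_\infty\le C\kappa$ and $\|f_S\|_\infty\le C\kappa s$. The latter bound also holds for $h=E_\nu f_S$. By (3.1), both factors tend uniformly to one.

Under $P_f$, the propensity score is $e$ and the outcome regression is $m+f/\sqrt n$. The slack in Assumption 4(a) gives $P_{f_S}\in\mathcal P_n$ for large $n$. Uniformly in $S$,
$$
\sqrt n\{\tau_1(P_{f_S})-\tau_1(P_n)\}=u\operatorname{Var}(m)+Eh+u\langle\mu,f_S\rangle/\sqrt n=uA+o(1). \tag{A.5}
$$

**The mixture.** Let $\Lambda(f)$ be the likelihood ratio of $P_f$ to $P_n$ for the whole sample. Then $\bar\Lambda_u=E_\nu\Lambda(f_S)$ is the likelihood ratio of a mixture $\bar P_u$ of sampling distributions from the model.

Put $c=1+u^2\|\mu\|^2/n$. Since $E(T\psi\mid\boldsymbol X)=0$,
$$
E\Lambda(f)\Lambda(f')=\{c+n^{-1}E(\varpi ff')\}^n,\qquad
\varpi=(1+u\mu/\sqrt n)^2E(T\psi^2\mid\boldsymbol X).
$$
Here $0\le\varpi\le\lambda$ for a constant $\lambda$. Let $F_k=E_\nu f_S^{\otimes k}-h^{\otimes k}$, a function of $k$ independent copies of $\boldsymbol X$. The binomial theorem gives
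$$
\begin{aligned}
E\{\bar\Lambda_u-\Lambda(h)\}^2
&=\sum_{k=0}^n\binom nkc^{n-k}n^{-k}E(\varpi^{\otimes k}F_k^2)
\le c^n\sum_{k\ge0}\frac{\lambda^k}{k!}EF_k^2\\
&=c^n\big\{E\exp(\lambda\langle f_S,f_{S'}\rangle)-2E\exp(\lambda\langle f_S,h\rangle)+\exp(\lambda\|h\|^2)\big\}.
\end{aligned}
$$
By Jensen's inequality, the middle expectation is at least $\exp(\lambda\|h\|^2)$. Since $c^n$ is bounded, (A.3) shows that the whole expression tends to zero.

Let
$$\Gamma_n=n^{-1/2}\sum_i\{\mu(\boldsymbol x_i)+\sigma^2t_ih_0(\boldsymbol x_i)\psi_i\}.$$
The two terms in braces are centred, uncorrelated and uniformly $o(\sqrt n)$. Their variances sum to $I+o(1)$. Lindeberg's theorem and a Taylor expansion of $\log\Lambda(h)$ now give, under $P_n$,
$$
\log\bar\Lambda_u=u\Gamma_n-u^2I/2+o_P(1),\qquad \Gamma_n\Rightarrow\mathcal N(0,I),\qquad E\bar\Lambda_u^2\to\exp(u^2I). \tag{A.6}
$$
The last limit follows from the formula for $E\Lambda(h)^2$.

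**Part (i).** Put $\Xi=\sqrt n\{\hat\tau_1-\tau_1(P_n)\}$, and assume that its variance is finite. Uniform unbiasedness and (A.5) give $\operatorname{Cov}(\Xi,\bar\Lambda_u)=uA+o(1)$. By the Cauchy–Schwarz inequality,
$$\liminf\operatorname{Var}\Xi\ge u^2A^2/\{\exp(u^2I)-1\}.$$
Let $u\to0$.

**Part (ii).** Take $u=1$ and $0<x<A$. By (1.1) and (A.5), $\bar P_1(\Xi>x)\ge1/2-o(1)$. The Neyman–Pearson lemma and (A.6) then give
$$P_n(\Xi>x)\ge1-\Phi(\sqrt I)-o(1).$$
The left side equals $1-\Phi\{x/\omega_n(P_n)\}+o(1)$. Hence $\liminf\omega_n(P_n)\ge x/\sqrt I$. Let $x\uparrow A$.

**Part (iii).** We may assume that $\ell_n\to\ell<\infty$. Fix $\ell'>\ell$ and let $\check\tau$ be the midpoint of the interval. By (A.6), $\bar P_u$ is contiguous to the sampling distribution under $P_n$. The length bound therefore also holds under $\bar P_u$ with probability tending to one. Uniform coverage and (A.5) give, for every $u$,
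$$
\limsup\bar P_u\big\{|\sqrt n(\check\tau-\tau_1(P_n))-uA|>\ell'\big\}\le\alpha .
$$
We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For experiments satisfying (A.6), it states that the supremum, over finite sets of $u$, of the limit inferior of the largest of these probabilities is at least $P\{|\mathcal N(0,A^2/I)|>\ell'\}$. Hence $\ell'\ge\Phi^{-1}(1-\alpha/2)A/\sqrt I$. Let $\ell'\downarrow\ell$. ∎

### A.4 Proof of Theorem 2

It suffices to argue along an arbitrary sequence of laws in $\mathcal P_n$. Put $L=s\log(p\vee n)$. The logarithm of the number of sets with $|S|\le2s$ is at most $CL$.

**Candidate weights.** Fix $\eta\in(0,0.1)$. For part (i), take $r=0$. For part (ii), take the tame $r$ that Lemma 1 gives for $\mathcal J^+$. Let $r_S$ be the orthogonal projection of $r$ onto $H_S$, and put
$$
g=(1-r)/e,\qquad g^S=g+r_S/e .
$$
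For $f\in H_S$ we have $E(Tg^Sf)=E\{(1-r+r_S)f\}=Ef$. So $g^S$ balances $S$ in the population.

In both cases $E(Tg^2)\le(1+\eta)^2/p_{\min}$ and $Eg^4\le C$. By Chebyshev's inequality, with probability $1-O(1/N)$,
$$
E_N[t_ig(\boldsymbol x_i)^2]\le E(Tg^2)+\eta\le2/p_{\min}. \tag{A.7}
$$
In part (ii) we also have
$$
E(Tg^2)\le\{V(\mathcal J^+)^{1/2}+\eta p_{\min}^{-1/2}\}^2. \tag{A.8}
$$

**Exact balance.** Let $\phi_S$ be a vector of orthonormal basis functions of $H_S$. By Assumption 3(c), its Euclidean norm is at most $\kappa$ almost surely.

Consider vector-valued functions $Z^S$ of one observation whose Euclidean norms are bounded by a common envelope $F$. Symmetrisation, the bounded differences inequality and a union bound give
$$E\max_S|E_NZ^S-EZ^S|\le C(L\,EF^2/N)^{1/2}.$$
Apply this to $T\phi_S\phi_S'$ with the Frobenius norm, and to the centred vector $(1-Tg^S)\phi_S$. In both cases $EF^2\le C\kappa^4$. By Markov's inequality, with probability $1-O(M^{-2})$ both maxima are at most
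$$\delta=M^2\kappa^2(L/N)^{1/2}\to0 .$$

Work on this event. The eigenvalues of $\hat G_S=E_N[t\phi_S\phi_S']$ then lie in $[p_{\min}/2,2]$. Put
$$
c^S=\phi_S'\hat G_S^{-1}E_N[(1-tg^S)\phi_S].
$$
The weights $w_i^S=(g^S+c^S)(\boldsymbol x_i)$ balance $S$ exactly, and $E_N[t(c^S)^2]\le C\delta^2$.

Take $w_i=g(\boldsymbol x_i)$. By the Gaussian maximal inequality, the terms $c^S$ contribute at most
$$C\delta\sqrt L\le CM^{5/2}\rho=o(1/M)$$
to the expectation in (3.2). With $r=0$, this proves that the program is feasible with probability $1-O(M^{-2})$.

**The terms $r_S/e$ in part (ii).** For $f\in H_S$, the Gaussian variable $\sqrt NE_N[t\xi f/e]$ has conditional variance at most $C\|f\|^2$. Since $r\perp H(\mathcal J^+)$, every nonzero Hoeffding component of $r_S$ has $\pi_J<1/(Ks\log s)$. Tameness and (A.2) give
$$
\|r_S\|^2\le C/(Ks\log s)\qquad\text{for all }|S|\le2s .
$$

Relabel the covariates so that $\gamma_j$ is nonincreasing, whence $\gamma_j^2\le1/j$. For $l\ge2$, put $k_l=s^{2^l}$ and $S_l=S\cap\{1,\dots,k_l\}$. Then
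$$
r_S=r_{S_2}+\sum_{l\ge2}(r_{S_{l+1}}-r_{S_l}),\qquad
\|r_{S_{l+1}}-r_{S_l}\|^2\le C\sum_{j\in S,\ j>k_l}\gamma_j^2\le\frac{Cs}{k_l}.
$$
As $S$ varies, the first term takes at most $\exp(Cs\log s)$ values, and the $l$th increment takes at most $\exp(Cs\log k_l)$ values. Applying the Gaussian maximal inequality to each term, the contribution to (3.2) is at most
$$
CK^{-1/2}+Cs\sum_{l\ge2}\Big(\frac{\log k_l}{k_l}\Big)^{1/2}\le CK^{-1/2}+\frac{C\sqrt{\log s}}s=o(1/M).
$$
The last step uses $M^2=o(K)$ and $K\le s$.

The candidate weights are thus feasible with probability tending to one. Also, $E_N[t\hat w^2]\le2/p_{\min}$ always holds. Combining (A.7) and (A.8), and letting $\eta\to0$, gives
$$
E\{E_N[t\hat w^2]\}\le V(\mathcal J^+)+o(1). \tag{A.9}
$$

**Linearisation.** Consider a feasible batch. For $S\supset S_0$, balance gives
$$E_N[t\hat w^Sy]=E_N[m+t\hat w^S\epsilon].$$
In (3.3), taking $S=S_0$ bounds $\tilde\tau$ from above, and taking $S'=S_0$ bounds it from below. Both bounds involve only supersets of $S_0$. Therefore
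$$
\sqrt N(\tilde\tau-\tau_1)=\zeta+R,\qquad \zeta=\sqrt NE_N[m-\tau_1+t\hat w\epsilon],
$$
where
$$
|R|\le\max_{|S|\le2s}\big|\sqrt NE_N[t(\hat w^S-\hat w)\epsilon]\big| .
$$

We use Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3). It bounds the expected supremum of a family of linear forms in independent, centred, uniformly sub-Gaussian variables by a constant times the corresponding Gaussian expectation. Applied conditionally on the covariates and treatments, together with (3.2), it gives $E(|R|;\text{ feasible})\le C/M$.

All $M$ batches are feasible with probability $1-O(1/M)$. Indexing the batches by $b$, we obtain $\sum_b|R_b|=O_P(1)$ and
$$
\sqrt{NM}(\hat\tau_1-\tau_1)=M^{-1/2}\sum_b\zeta_b+O_P(M^{-1/2}).
$$

**Normal limit.** The $\zeta_b$ are independent, identically distributed and centred. Their fourth moments are bounded, by Assumption 3 and the bound on $E_N[t\hat w^2]$. Their variance is
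$$
\omega_n^2(P)=\operatorname{Var}(m)+E\big\{E_N[t_i\hat w_i^2\,E(\epsilon^2\mid\boldsymbol X=\boldsymbol x_i,T=1)]\big\}. \tag{A.10}
$$
In a feasible batch, $E_N[t\hat w^\emptyset]=1$, and (3.2) gives $E_N[t(\hat w^\emptyset-\hat w)^2]\le2/M^2$. Hence $E_N[t\hat w^2]\ge1-o(1)$, and $\omega_n(P)$ is bounded away from zero.

Since $NM/n\to1$, Lyapunov's theorem gives (1.1). The law of large numbers and $\sum_bR_b^2=O_P(1)$ give $\hat\omega^2/\omega_n^2(P)\to1$ in probability. This proves (i). Part (ii) follows from (A.9) and (A.10). ∎

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** Choose a tame $h\in H(\mathcal J^+)$ within $\eta$ of $a_{\mathcal J^+}$. Then
$$E(2h-eh^2)=V(\mathcal J^+)-E\{e(h-a_{\mathcal J^+})^2\}\ge V(\mathcal J^+)-\eta^2 .$$
By hypothesis, deleting the components $h_J$ with $J\notin\mathcal J^-$ changes $h$ by $o(1)$ in $L^2$. Hence $V(\mathcal J^-)\ge V(\mathcal J^+)-\eta^2-o(1)$. Also $V(\mathcal J^-)\le V(\mathcal J^+)$, because $\mathcal J^-\subset\mathcal J^+$. Let $\eta\to0$. ∎

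**Corollary 2.** Let $\mathcal J_k$ be the family of subsets of $\{1,\dots,d\}$ of size at most $k$, and let $Z_d=d^{-1/2}\sum_{j\le d}X_j$.

For finite $k\le D$, uniqueness implies that $a_{\mathcal J_k}$ is symmetric in $X_1,\dots,X_d$. On $\{-1,1\}^d$, the symmetric multilinear polynomials of degree at most $k$ are exactly the polynomials of degree at most $k$ in $Z_d$. The central limit theorem and the boundedness of all moments of $Z_d$ give convergence of $EZ_d^i$ and $E\{G(Z_d)Z_d^i\}$ for every $i$. The limiting Gram matrix is positive definite, so $V(\mathcal J_k)\to v_k$. Likewise $E(1/e)\to v_\infty$.

Next,
$$v_\infty-v_k=\min_{\deg R\le k}E\big[G(Z)\{R(Z)-1/G(Z)\}^2\big].$$
This decreases to zero because polynomials are dense in Gaussian $L^2$. It is positive because the bounded nonconstant function $1/G$ is not a polynomial.

If $q$ is finite, then $d\gg s$. A set $J\subset\{1,\dots,d\}$ of size $k\ge1$ then has
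$$\pi_J\,s\log s=\{d_k/(4d)\}^k,$$
and $s\pi_j=s^2/(4d)$ for $j\le d$. Hence $\mathcal J^-=\mathcal J^+=\mathcal J_q$ eventually, provided that $K$ grows slowly enough. The claim follows from $H(\mathcal J_q)=H(\mathcal J_{\min(q,D)})$.

If $d\le s^{1+o(1)}$, take $K=\log s$. Then $\mathcal J^-$ eventually contains each fixed $\mathcal J_k$. For finite $D$, both spaces are eventually $H(\mathcal J_D)$. For $D=\infty$, use
$$V(\mathcal J_k)\le V(\mathcal J^-)\le V(\mathcal J^+)\le E(1/e)$$
and let $k\to\infty$. ∎

### A.6 The average causal effect

For the upper bound, compute (3.3) for each arm in each batch and take the difference. The linearisation in A.4 applies to each arm. The two error terms are conditionally independent and centred, which gives the variance stated in Section 3.3.

For the lower bound, take $\mu=m_1-m_0-\tau$ in A.3. Perturb the two regressions with opposite signs, using independent random sets from Lemma 2. Regard a perturbation as a function of $(T,\boldsymbol X)$, so that each inner product is a sum over the two arms. The exponential moment in (A.3) then factorises, and the rest of A.3 is unchanged.
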